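\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Ran}{Ran}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Exact super-resolution via \\ a single filter identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Demanet, Needell and Nguyen that the superset method recovers a sparse vector from noiseless consecutive Fourier measurements. The proof consists of one identity. Read as a combination of the columns of the Hankel data matrix, it accepts every true spike. Read as a combination of the rows, it rejects every false one. Its first entry determines the amplitudes. No matrix factorization, rank argument or full spark property is needed. The identity also gives a short bound on the effect of noise.
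\end{abstract}

\section{Introduction}

Suppose that a vector $x_0 \in \C^n$ with unknown support $T$ is observed through its first $m \leq n$ Fourier coefficients,
\[
y = Ax_0, \qquad A_{jk} = z_k^{\,j}, \qquad z_k = e^{2\pi i k/n},
\]
where $0 \leq j < m$ and $-n/2 \leq k < n/2$. The superset method \cite{DNN} looks for $T$ by testing which truncated columns of $A$ lie in the range of a Hankel matrix $Y$ built from $y$. The main theorem of that paper \cite[Theorem~3]{DNN} says that the method returns $x_0$, however close the spikes are and whatever their signs.

The test is a single-snapshot form of MUSIC \cite{Schmidt}, and it has a standard justification, indicated in \cite{DNN} and found in \cite{LF}, \cite{LL}. One first shows that Vandermonde matrices have full spark, by a determinant or by counting roots. One then factors $Y$ as a diagonal matrix between two Vandermonde matrices. Finally one invokes full spark three times: to cancel the right factor and identify the range of $Y$, to exclude the indices outside $T$, and to determine the amplitudes. Kunis, Peter, R\"omer and von der Ohe \cite{KPRO} and Sauer \cite{Sauer} work in several variables and describe the kernel of the data matrix by the polynomials that vanish on the support. Their proofs also pass through the rank of a Vandermonde matrix.

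In this note we avoid describing either the range or the kernel. To decide whether one given vector is in the range of $Y$, it is enough to write down
\begin{itemize}
\item a combination of the columns that produces it; or
\item a linear form that vanishes on the columns but not on it.
\end{itemize}
A single formula supplies both, and supplies the amplitudes as well. The full spark lemma, the factorization and the range lemma \cite[Lemma~2]{DNN} then drop out of the argument.

The formula itself is classical. It is a Lagrange polynomial, applied to the data as a filter. Off the support it is the annihilating filter of Prony \cite{Prony}, \cite{VMB}. On the support, its action on a Hankel matrix is computed by Sauer \cite[proof of Theorem~3]{Sauer}, who combines it with Vandermonde rank to find the kernel. That is the closest earlier argument we know. Our contribution is the observation that this computation, with nothing added, proves the entire recovery theorem.

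\section{Noiseless support identification}

Write $a_k^L = (1, z_k, \ldots, z_k^{L-1})^{\top}$ for the first $L$ entries of the $k$-th column of $A$. Given positive integers $L, N$ with $L+N-1 \leq m$, form the Hankel matrix
\[
Y = (y_{j+l})_{0 \leq j < L, \; 0 \leq l < N}.
\]
The method selects the indices at which the angle between $a_k^L$ and the range of $Y$ is zero, that is,
\begin{equation}\label{eq:select}
\Omega = \{ k : a_k^L \in \Ran Y \},
\end{equation}
and then solves
\begin{equation}\label{eq:solve}
Ax = y, \qquad x_k = 0 \ \text{ for } k \notin \Omega.
\end{equation}

\begin{theorem}\label{thm:main}
Let $x_0 \in \C^n$ have support $T$, and let $y = Ax_0$. If $L > |T|$ and $N \geq |T|$, then $\Omega = T$, and $x_0$ is the unique solution of \eqref{eq:solve}.
\end{theorem}

Theorem~3 of \cite{DNN} is the case where $x_0$ is real, $N = m-L$, and $|T|+1 \leq L \leq m-|T|-1$. The slightly wider range above, which allows $m = 2|T|$, is that of \cite[Theorem~1]{LF}.

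\begin{proof}
Fix any index $k$, in $T$ or not. Let $d = |T \setminus \{k\}|$, and expand
\[
p(z) = \prod_{t \in T \setminus \{k\}} \frac{z - z_t}{z_k - z_t} = \sum_{l=0}^{d} c_l z^l .
\]
Then $p(z_k) = 1$, and $p(z_t) = 0$ for $t \in T \setminus \{k\}$. So if $x$ vanishes off $T$ and satisfies $Ax = y$, as $x_0$ does, then for $0 \leq j < m-d$,
\begin{equation}\label{eq:filter}
\sum_{l=0}^{d} c_l \, y_{j+l} = \sum_{t \in T} x_t \, z_t^{\,j} \, p(z_t) = x_k \, z_k^{\,j}.
\end{equation}

If $k \in T$, then $d < N$. With $x = x_0$ and $0 \leq j < L$, \eqref{eq:filter} says that a combination of the columns of $Y$ equals $(x_0)_k \, a_k^L$. Since $(x_0)_k \neq 0$, we get $k \in \Omega$.

If $k \notin T$, then $d < L$. With $x = x_0$ and $0 \leq j < N$, \eqref{eq:filter} says that the linear form $v \mapsto \sum_l c_l v_l$ vanishes on every column of $Y$. Its value on $a_k^L$ is $p(z_k) = 1$, so $k \notin \Omega$.

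Thus $\Omega = T$, and $x_0$ solves \eqref{eq:solve}. By \eqref{eq:filter} with $j = 0$, every solution has the same $k$-th entry, namely $\sum_l c_l y_l$.
\end{proof}

In both cases $j + d \leq L+N-2 < m$, so only measured entries of $y$ occur. An empty product equals $1$, which covers $|T| \leq 1$.

The only property of the nodes $z_k$ that was used is that they are distinct, so the proof applies off the grid. It also applies in higher dimensions. There the $z_k$ are distinct points, $j$ and $l$ are multi-indices, and each factor of $p$ is written in a coordinate in which $z_t$ and $z_k$ differ. Then $p$ has total degree $d$. It therefore suffices that the rows of $Y$ include all multi-indices of total degree at most $|T|$, and the columns all those of total degree less than $|T|$. Such products also appear in \cite[Theorem~3.1]{KPRO}, where the corresponding support recovery result is obtained from comaximal ideals, a rank computation and the Frobenius rank inequality.

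The classical uniqueness of the sparsest solution of $Ax = y$ for $m \geq 2|T| > 0$ follows too. Take $L = |T|+1$ and $N = |T|$. By Theorem~\ref{thm:main}, every solution with at most $|T|$ nonzero entries equals the output of \eqref{eq:select}--\eqref{eq:solve}, which depends only on $y$.

\section{Noisy support identification}

Theorem~\ref{thm:main} does not depend on this section. We include it because the same identity shortens the perturbation argument of \cite[Section~III]{DNN}. Let $A_T^N$ be the matrix with columns $a_t^N$, $t \in T$, and let $s$ be its smallest singular value.

\begin{proposition}\label{prop:noise}
Build $Y$ from $y = Ax_0 + e$, where $e \sim \mathcal{N}(0, \sigma^2 I_m)$ and $N \geq |T| \geq 1$. For every $\tau > 0$, with probability at least $1 - 4L|T| \exp(-\tau^2/2)$,
\[
\sin \angle (a_k^L, \Ran Y) \leq \frac{\tau \sigma}{s \, |(x_0)_k|} \qquad \text{for all } k \in T.
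\]
\end{proposition}

\begin{proof}
For each $k \in T$, the coefficients of $p$, padded with zeros, solve the system
\[
\sum_{l=0}^{N-1} w_l \, z_t^{\,l} = \delta_{kt}, \qquad t \in T.
\]
Hence $(A_T^N)^{\top}$ is onto, $s > 0$, and the solution $w$ of least norm has $\norm{w}_2 \leq 1/s$. The computation \eqref{eq:filter}, with $w$ in place of $c$, gives
\[
Yw = (x_0)_k \, a_k^L + g, \qquad g_j = \sum_{l=0}^{N-1} w_l \, e_{j+l}.
\]
Since $\norm{a_k^L}_2 = \sqrt{L}$, it follows that
\[
\sin \angle (a_k^L, \Ran Y) \leq \frac{\norm{g}_2}{\sqrt{L} \, |(x_0)_k|} \leq \frac{\max_j |g_j|}{|(x_0)_k|}.
\]
The vector $w$ does not depend on $e$. So the real and imaginary parts of $g_j$ are centered Gaussians whose variances add up to $\sigma^2 \norm{w}_2^2$. Each exceeds $\tau$ times its standard deviation, in absolute value, with probability at most $2\exp(-\tau^2/2)$. Outside these two events, $|g_j| \leq \tau\sigma/s$. A union bound over the $L|T|$ pairs $(j,k)$ concludes the proof.
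\end{proof}

With $\tau$ a large multiple of $\sqrt{\log m}$, this is the bound that \cite{DNN} draws from its inequality (9) and the matrix Bernstein inequality, without the factor $|T|$. We leave it in terms of $s$, and do not pursue the further conversion to singular values of the data matrix made in \cite[Proposition~4]{DNN}.

The angle is trivially zero when $Y$ has full row rank. In that case one may use a best approximation $\widetilde{Y}$ of rank at most $|T|$ instead. Write $Y = Y_0 + E$, where $E$ is the Hankel matrix of $e$. The columns of $Y_0$ are combinations of the $a_t^L$, $t \in T$, so $\|\widetilde{Y} - Y\| \leq \norm{E}$ and $\|\widetilde{Y} - Y_0\| \leq 2\norm{E}$ in the spectral norm. The same vector $w$ now gives
\[
\sin \angle (a_k^L, \Ran \widetilde{Y}) \leq \frac{2 \norm{E}}{s \sqrt{L} \, |(x_0)_k|}, \qquad k \in T.
\]
This recovers an estimate of Liao and Fannjiang \cite[(22)]{LF}, in which the factor $|T|$ was already absent.

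\section{Conclusion}

Exact recovery by the superset method follows from filtering out every spike except the one being tested. The resulting identity \eqref{eq:filter} decides the test in both directions and gives the amplitude, in any dimension.

\end{document}
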